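\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\At}{\mathit{At}}
\newcommand{\Not}{\mathtt{not}\ }
\newcommand{\K}{\mathbf{K}\,}
\newcommand{\M}{\mathbf{M}\,}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Uc}{\overline{U}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{A Short Proof of Epistemic Splitting\\ for Gelfond's 1991 Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epistemic logic program can query its own stable models by means of
\emph{subjective literals}, and its meaning is given by sets of stable models
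called \emph{world views}. Cabalar, Fandinno and Fari\~nas del Cerro proved that
Gelfond's 1991 semantics satisfies \emph{epistemic splitting}: if the top part of
a program mentions the atoms of the bottom part only inside subjective literals,
then world views can be computed first for the bottom and then for the top. Their
proof relies on the splitting theorem of Lifschitz and Turner and on projections
of world views. In this paper, we give a short, self-contained proof that needs
neither. It is based on one system of three equations. Eliminating two of the
unknowns leaves the definition of world view, and eliminating the third instead
leaves the two-step computation. We cover the original statement in full: ground
disjunctive programs, finite or infinite, with non-empty world views. For the same
language and semantics, the argument also lets the two parts query each other
through subjective literals.
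\end{abstract}

\section{Introduction}

\citet{gelfond91} added two modal operators, $\mathbf{K}$ and $\mathbf{M}$, to
disjunctive logic programs under the stable model semantics \citep{gl88}. With
them, a rule can ask whether a literal holds in all, or in some, of the stable
models of the program to which the rule itself belongs. Gelfond's semantics (G91)
resolves this circularity with a fixpoint equation, and several alternatives have
since been proposed (see \citealp{ffg22}, for a survey). In order to compare them,
\citet{cff21} introduced \emph{epistemic splitting}, a modularity property modelled
on the splitting theorem for Answer Set Programming (ASP) of \citet{lt94}. Their
main theorem states that G91 has this property. An earlier splitting theorem for
G91, due to \citet{watson00}, has a different statement and assumes a semantic
``safety'' condition.

The proof by \citet{cff21} is the only one we know of; later works such as
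\citet{fandinno19}, \citet{ffg22} and \citet{cf24} quote the result. That proof
projects a candidate world view onto the atoms of the bottom and onto those of the
top, and rewrites the reduct of the program in terms of these projections. It then
applies the Lifschitz--Turner theorem, in a variant that allows constraints on
either side, and checks that the resulting partial evaluation leaves the top
unchanged. A last calculation matches the projections with the sets of stable
models that the theorem has produced.

In this paper we prove the same theorem, for arbitrary ground programs, directly
from the definitions. We take the two sets of stable models themselves as
unknowns, so no projections are formed and nothing has to be matched afterwards.
The Lifschitz--Turner theorem, its variant and partial evaluation are not needed
either. The only fact we use about stable models is the folklore one that they
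combine freely when two programs share no atoms, and we prove it in a few lines.

Some ingredients come from earlier work. Dividing the reduct into a bottom and a
top, and noticing that a subjective literal only depends on its own side, are
ideas of \citet[Observation~1 and Lemma~1]{cff21}; we reprove the special case
that we need. Solving one system in two orders is the elementary principle behind
the \emph{rolling rule} of fixpoint calculus \citep{mpc95}: the fixpoints of
$f\circ g$ correspond to those of $g\circ f$. \citet[Section~3.4]{vgd06} used a
related transfer of fixpoints from a product space in order to split autoepistemic
logic. Our contribution is the choice of unknowns that reduces epistemic splitting
to this principle.

We begin with an example that shows the idea. The next two sections fix the
language and state the property. We then give the proof, extend it to parts that
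query each other, and conclude.

\section{Motivation}\label{sec:motivation}

\begin{example}\label{ex:main}
Consider the program
\[
a\vee b \qquad\qquad
c\leftarrow \Not\K a,\ \Not\K d \qquad\qquad
d\leftarrow \Not\K c .
\]
The first rule is its bottom $B$, and the other two are its top $T$.
\end{example}

To test the candidate $\W=[\{a,c\},\{b,c\}]$, G91 replaces the subjective literals
by their truth values in $\W$. This gives
\[
a\vee b \qquad\qquad c\leftarrow\top,\top \qquad\qquad d\leftarrow\bot .
\]
The atom $a$ has disappeared from the top, so the two parts no longer share any
atom. Their sets of stable models are $\W_b=[\{a\},\{b\}]$ and $\W_t=[\{c\}]$.
Combining them in all possible ways gives back $\W$, which is therefore a world
view.

We have just gone round a cycle, from $\W$ to the pair $\tuple{\W_b,\W_t}$ and
back to $\W$. We could equally have started at the pair. Once $\W$ is written as
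the combination of $\W_b$ and $\W_t$, the query $\K a$ is answered by $\W_b$, and
the queries $\K c$ and $\K d$ by $\W_t$. Closing the cycle then means that $\W_b$
is a world view of the bottom, and that $\W_t$ is a world view of the top after
$\K a$ has been answered. Epistemic splitting says just that it does not matter
where the cycle is entered.

\section{Background of ASP and Epistemic Specifications}\label{sec:background}

We use the language of \citet{cff21}. Fix a set $\At$ of atoms. An
\emph{objective literal} is an element of $\At\cup\{\top,\bot\}$ preceded by at
most two occurrences of $\mathtt{not}$. The \emph{subjective literals} are $\K l$,
$\M l$, $\Not\K l$ and $\Not\M l$, where $l$ is an objective literal. Thus every
literal contains at most one atom. A \emph{rule} has the form
\[
a_1\vee\dots\vee a_n\leftarrow L_1,\dots,L_m \qquad (n,m\geq 0),
\]
with atoms $a_i$ in the \emph{head} and literals $L_j$ in the \emph{body}; an
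empty head is read as $\bot$. A \emph{program} is any set of rules, finite or
not.\footnote{Rules with variables stand for their ground instances. A strongly
negated atom ${\sim}a$ is treated as an atom, and the constraint
$\bot\leftarrow a,{\sim}a$ then counts as one of the rules of the program.}
It is \emph{objective} if it has no subjective literals. A literal, rule or
program is \emph{over} $U\subseteq\At$ if all its atoms are in $U$. We write $\Uc$
for $\At\setminus U$.

An \emph{interpretation} is a set of atoms. Objective literals and rules are
evaluated in it classically, so their truth values depend only on the atoms that
occur in them. For an objective program $P$, the \emph{reduct} $P^I$ results from
replacing each literal that begins with $\mathtt{not}$ by its truth value ($\top$
or $\bot$) in $I$. The set $\SM[P]$ of \emph{stable models} of $P$ consists of
those $I$ that are $\subseteq$-minimal models of $P^I$.

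The letters $\W$, $\W_b$ and $\W_t$ denote sets of interpretations, which we list
in square brackets. In a non-empty $\W$, the literal $\K l$ is true if $l$ holds
in every member of $\W$, the literal $\M l$ is true if $l$ holds in some member,
and a leading $\mathtt{not}$ reverses the truth value.

\begin{definition}[Subjective reduct]
For a program $\Pi$, a non-empty $\W$ and $U\subseteq\At$, the program
$\Pi^{\W}_U$ results from replacing each subjective literal over $U$ by its truth
value in $\W$. We abbreviate the objective program $\Pi^{\W}_{\At}$ as $\Pi^{\W}$.
\end{definition}

\begin{definition}[G91-world view]
The \emph{G91-world views} of $\Pi$ are the non-empty sets $\W$ such that
$\W=\SM[\Pi^{\W}]$.
\end{definition}

\section{Epistemic splitting}\label{sec:splitting}

The notions in this section are due to \citet{cff21}.

\begin{definition}[Splitting]
A \emph{splitting} of $\Pi$ with respect to $U\subseteq\At$ is a division of $\Pi$
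into two disjoint programs $\tuple{B,T}$, the \emph{bottom} and the \emph{top},
such that
\begin{enumerate}
\item[(i)] $B$ is over $U$, and
\item[(ii)] atoms of $U$ occur in $T$ only inside subjective literals.
\end{enumerate}
If there is such a division, $U$ is an \emph{epistemic splitting set} of $\Pi$.
\end{definition}

Some constraints may fit on both sides, so $U$ need not determine the splitting.
Everything below holds for each choice.

\begin{definition}[Solution]
Given a semantics $\mathcal{S}$ and a splitting $\tuple{B,T}$ with respect to $U$,
an \emph{$\mathcal{S}$-solution} is a pair $\tuple{\W_b,\W_t}$ formed by an
$\mathcal{S}$-world view $\W_b$ of $B$ and an $\mathcal{S}$-world view $\W_t$ of
$T^{\W_b}_U$.
\end{definition}

The two components are put together by the operation
\[
\W_b\sqcup\W_t=\{\,I\cup J\mid I\in\W_b,\ J\in\W_t\,\},
\]
whose result is non-empty exactly when both arguments are.

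\begin{property}[Epistemic splitting]\label{prop:splitting}
A semantics $\mathcal{S}$ satisfies \emph{epistemic splitting} if, for every
splitting of every program $\Pi$, the $\mathcal{S}$-world views of $\Pi$ are
exactly the sets $\W_b\sqcup\W_t$ such that $\tuple{\W_b,\W_t}$ is an
$\mathcal{S}$-solution.
\end{property}

\section{Epistemic splitting in the G91 semantics}\label{sec:proof}

From now on, world views and solutions are those of G91.

\subsection{Proof of the main theorem}

We start with objective programs that share no atoms.

\begin{lemma}\label{lem:product}
Let $P$ and $Q$ be objective programs over $U$ and $\Uc$, respectively. Then
\begin{enumerate}
\item[(i)] $\SM[P]\subseteq 2^{U}$ and $\SM[Q]\subseteq 2^{\Uc}$, and
\item[(ii)] $\SM[P\cup Q]=\SM[P]\sqcup\SM[Q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $I$ is a model of $P^I$, so is $I\cap U$, and minimality gives $I\subseteq U$.
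The same applies to $Q$, which proves (i). For (ii), write an arbitrary
interpretation as $I\cup J$ with $I\subseteq U$ and $J\subseteq\Uc$. Then
$(P\cup Q)^{I\cup J}=P^I\cup Q^J$. The models of this program are the unions of a
model of $P^I$ contained in $U$ and a model of $Q^J$ contained in $\Uc$. Such a
union can be made smaller iff one of its two parts can. Hence
$I\cup J\in\SM[P\cup Q]$ iff $I\in\SM[P]$ and $J\in\SM[Q]$, and (ii) follows in
view of (i).
\end{proof}

\begin{maintheorem}
The G91 semantics satisfies epistemic splitting.
\end{maintheorem}

\begin{proof}
Let $\tuple{B,T}$ be a splitting of $\Pi$ with respect to $U$. Consider the system
\begin{equation}\label{eq:system}
\W=\W_b\sqcup\W_t,\qquad \W_b=\SM[B^{\W}],\qquad \W_t=\SM[T^{\W}]
\end{equation}
in three non-empty unknowns. We determine in two ways for which $\W$ it can be
satisfied.

\smallskip
\emph{Eliminating $\W_b$ and $\W_t$.}
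The program $B^{\W}$ is over $U$ and $T^{\W}$ is over $\Uc$, so
Lemma~\ref{lem:product}(ii) gives
$\SM[B^{\W}]\sqcup\SM[T^{\W}]=\SM[\Pi^{\W}]$. Substituting the last two equations
into the first therefore leaves $\W=\SM[\Pi^{\W}]$. Thus \eqref{eq:system} can be
satisfied iff $\W$ is a world view of $\Pi$.

\smallskip
\emph{Eliminating $\W$.}
Let $\W=\W_b\sqcup\W_t$. We show that the last two equations of
\eqref{eq:system} are equivalent to
\begin{equation}\label{eq:solution}
\W_b=\SM[B^{\W_b}],\qquad \W_t=\SM\bigl[(T^{\W_b}_U)^{\W_t}\bigr],
\end{equation}
which is the definition of a solution. In either pair of equations the first
program is over $U$ and the second over $\Uc$, so by Lemma~\ref{lem:product}(i) we
may assume $\W_b\subseteq 2^U$ and $\W_t\subseteq 2^{\Uc}$. An objective literal
over $U$ then has the same value in $I\cup J$ as in $I$, for $I\in\W_b$ and
$J\in\W_t$. Since $\W_t\neq\emptyset$, it takes the same set of values on $\W$ as
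on $\W_b$. So a subjective literal over $U$ is true in $\W$ iff it is true in
$\W_b$, and the same holds for $\Uc$ and $\W_t$. Every literal is over $U$ or over
$\Uc$, whence
\[
B^{\W}=B^{\W_b}\qquad\text{and}\qquad T^{\W}=(T^{\W_b}_U)^{\W_t},
\]
and the two pairs of equations coincide. Thus \eqref{eq:system} can be satisfied
iff $\W=\W_b\sqcup\W_t$ for some solution $\tuple{\W_b,\W_t}$.
\end{proof}

In \eqref{eq:system}, the set $\W$ and the pair $\tuple{\W_b,\W_t}$ determine each
other. We therefore also obtain the following, which is essentially the refinement
recorded by \citet[Theorem~1]{fandinno19}.

\begin{corollary}
For any splitting $\tuple{B,T}$ of $\Pi$, the operation $\sqcup$ is a bijection
from G91-solutions to G91-world views of $\Pi$. Its inverse sends $\W$ to
$\tuple{\SM[B^{\W}],\SM[T^{\W}]}$.\qed
\end{corollary}

\subsection{Parts that query each other}

The system \eqref{eq:system} treats $B$ and $T$ alike. This suggests allowing the
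bottom to query the top as well.

\begin{theorem}\label{thm:mutual}
Let $\Pi=B\cup T$, where atoms of $\Uc$ occur in $B$, and atoms of $U$ occur in
$T$, only inside subjective literals. Then $\W$ is a G91-world view of $\Pi$ iff
$\W=\W_b\sqcup\W_t$ for some non-empty $\W_b$ and $\W_t$ such that $\W_b$ is a
G91-world view of $B^{\W_t}_{\Uc}$ and $\W_t$ is a G91-world view of $T^{\W_b}_U$.
\end{theorem}

\begin{proof}
Repeat the proof of the Main Theorem with $(B^{\W_t}_{\Uc})^{\W_b}$ in place of
$B^{\W_b}$. This program and $B^{\W}$ are still over $U$, so
Lemma~\ref{lem:product} applies as before. The comparison of truth values that
gave $T^{\W}=(T^{\W_b}_U)^{\W_t}$ now also gives
$B^{\W}=(B^{\W_t}_{\Uc})^{\W_b}$.
\end{proof}

For instance, let $B=\{a\leftarrow\Not\K b\}$ and $T=\{b\leftarrow\Not\K a\}$. The
set $U=\{a\}$ is not an epistemic splitting set of $B\cup T$, but
Theorem~\ref{thm:mutual} applies to it. The pairs meeting its conditions are
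$\tuple{[\{a\}],[\emptyset]}$ and $\tuple{[\emptyset],[\{b\}]}$, and they give the
world views $[\{a\}]$ and $[\{b\}]$. The conditions on $\W_b$ and $\W_t$ are now
simultaneous. The stricter requirement that $B$ be over $U$ serves only to let
$\W_b$ be computed first.

\section{Conclusions}

We have proved that G91 satisfies epistemic splitting by eliminating the unknowns
of one system in two different orders. The only information about stable models
that the proof uses is Lemma~\ref{lem:product}. Part~(ii) of that lemma is what
the Main Theorem itself asserts for objective programs, so any proof has to
establish it. The step from objective to epistemic programs adds only the
comparison of truth values in $\W$, $\W_b$ and $\W_t$.

The proof also shows which feature of G91 is responsible for the property: its
reduct turns every subjective literal into a constant, and so removes the atoms of
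the bottom from the top. The reducts of \citet{gelfond11} and \citet{kahl15} may
instead turn $c\leftarrow\K a$ into $c\leftarrow a$. The two parts then share an
atom and Lemma~\ref{lem:product} no longer applies, in agreement with the
counterexamples that \citet{cff21} give for those semantics.

\begin{thebibliography}{99}

\bibitem[Cabalar et~al.(2021)]{cff21}
Cabalar, P., Fandinno, J., and Fari\~nas del Cerro, L. 2021.
Splitting epistemic logic programs.
\emph{Theory and Practice of Logic Programming} 21. arXiv:1812.08763.

\bibitem[Costantini and Formisano(2024)]{cf24}
Costantini, S. and Formisano, A. 2024.
Epistemic logic programs: a study of some properties.
\emph{Theory and Practice of Logic Programming}. arXiv:2309.16344.

\bibitem[Fandinno(2019)]{fandinno19}
Fandinno, J. 2019.
Founded (auto)epistemic equilibrium logic satisfies epistemic splitting.
\emph{Theory and Practice of Logic Programming} 19. arXiv:1907.09247.

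\bibitem[Fandinno et~al.(2022)]{ffg22}
Fandinno, J., Faber, W., and Gelfond, M. 2022.
Thirty years of epistemic specifications.
\emph{Theory and Practice of Logic Programming} 22. arXiv:2108.07669.

\bibitem[Gelfond(1991)]{gelfond91}
Gelfond, M. 1991. Strong introspection.
In \emph{Proceedings of AAAI-91}, 386--391.

\bibitem[Gelfond(2011)]{gelfond11}
Gelfond, M. 2011. New semantics for epistemic specifications.
In \emph{Proceedings of LPNMR 2011}, 260--265.

\bibitem[Gelfond and Lifschitz(1988)]{gl88}
Gelfond, M. and Lifschitz, V. 1988.
The stable model semantics for logic programming.
In \emph{Proceedings of ICLP/SLP 1988}, 1070--1080.

\bibitem[Kahl et~al.(2015)]{kahl15}
Kahl, P., Watson, R., Balai, E., Gelfond, M., and Zhang, Y. 2015.
The language of epistemic specifications (refined) including a prototype solver.
\emph{Journal of Logic and Computation}.

\bibitem[Lifschitz and Turner(1994)]{lt94}
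Lifschitz, V. and Turner, H. 1994. Splitting a logic program.
In \emph{Proceedings of ICLP 1994}, 23--37.

\bibitem[Mathematics of Program Construction Group(1995)]{mpc95}
Mathematics of Program Construction Group. 1995. Fixed-point calculus.
\emph{Information Processing Letters} 53, 131--136.

\bibitem[Vennekens et~al.(2006)]{vgd06}
Vennekens, J., Gilis, D., and Denecker, M. 2006.
Splitting an operator: algebraic modularity results for logics with fixpoint
semantics. \emph{ACM Transactions on Computational Logic} 7. arXiv:cs/0405002.

\bibitem[Watson(2000)]{watson00}
Watson, R. 2000. A splitting set theorem for epistemic specifications.
arXiv:cs/0003038.

\end{thebibliography}

\end{document}
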